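# Provable Memorization with Sub-linear Parameters via Long Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Lee, Yun and Shin (2021) proved that deep sigmoidal networks with $O(N^{2/3})$ parameters can memorize any $N$ mildly separated input-label pairs. We give a short proof of their main theorem, with the whole depth-parameter trade-off and the same dependence on dimension, separation and number of classes. The proof writes each label as the remainder of one piecewise constant function modulo another, and the network computes this remainder by long division. Using the idea twice lowers the number of parameters to $O(\sqrt{N\log N})$, while the cost of separation stays additive.

## 1 Introduction

How large must a neural network be to fit $N$ labeled points? Classical constructions use $O(N)$ parameters (Baum, 1988; Yun et al., 2019). For standard activation functions, this order cannot be improved if the inputs are unrestricted (Sontag, 1997). Park et al. (2021) found that a weak restriction changes the answer. In fixed dimension and with a fixed number of classes, $O(N^{2/3})$ parameters suffice whenever the largest distance between inputs is at most $2^{O(N^{2/3})}$ times the smallest.

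Their proof has several stages. A projection keeps every pair of inputs quantitatively apart. Two different iterative schemes then shrink the range of the projected values without creating a collision. Finally, a bit-extraction network locates each label inside the binary expansion of a weight. We show that a single arithmetic operation, used twice, can replace this machinery.

### 1.1 Summary of results

We work under the assumption of Park et al. (2021).

**Definition 1.** A finite set $\mathcal X\subset\mathbb R^{d_x}$ is *$\Delta$-separated* if the largest Euclidean distance between two of its points is less than $\Delta$ times the smallest distance between two distinct points.

Our main contribution is a new proof of the following result.

**Theorem 1 (Informal; Park et al., 2021).** *Fix the dimension and the number of classes, and let $w\in[2/3,1]$. Then $O(N^{2-2w}+\log\Delta)$ layers and $O(N^w+\log\Delta)$ parameters are enough to memorize every $\Delta$-separated set of $N$ pairs.*

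The proof rests on one formula. For any integer $1\le m\le N$, the labels can be written as

$$y(x)=A(u^\top x)\ \bmod\ Q(v^\top x\bmod 1).\tag{1}$$

Here $A$ and $Q$ are piecewise constant functions with at most $4N/m$ and $m^2$ jumps. The formula follows from a collision count and the Chinese remainder theorem. A jump costs one threshold unit, and both remainders are computed by long division. The exponent $2/3$ comes from balancing $N/m$ against $m^2$.

The function $Q$ can itself be written as a remainder. This gives an extension, which the proof of Theorem 1 does not use.

**Theorem 2 (Informal).** *With no constraint on depth, $O(\sqrt{N\log N}+\log\Delta)$ parameters are enough.*

**Organization.** Section 2 reviews earlier work and the ideas we borrow, and Section 3 fixes the model. Section 4 gives the formal statements. Section 5 derives Theorem 1 from four lemmas, and Section 6 concludes. Appendix A proves the lemmas, and Appendix B proves Theorem 2.

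## 2 Related works

**Memorization with sub-linear parameters.** After Park et al. (2021), the closest work is that of Vardi et al. (2022), who reached $\tilde O(\sqrt N)$ parameters for ReLU networks. They keep the quantitative projection, sort the projected inputs and split them into blocks. For each block, one integer stores the rounded inputs and another stores the labels. The network unpacks both integers and searches for a match. Nagler and Langer (2026) and Yang and Yang (2026) extend this scheme to flexible width and depth. We borrow the sorted blocks from Vardi et al.

These constructions store the inputs, so the cost of separation multiplies a power of $N$. At $\log\Delta=N^{2/3}$, for example, the bound of Vardi et al. exceeds $N$, and the constant-width bound of Yang and Yang is of order $N^{5/6}$. Theorem 1 gives $O(N^{2/3})$ there, so it does not follow from those bounds.

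**Hashing and remainders.** Encoding a sequence by the remainders of one integer goes back to Gödel (1931), and Chang (1984) used it for perfect hashing. Fan et al. (2026) use it to store function values on a grid in fixed-size networks with super-expressive activations. Our hash function is a multiplicative one (Knuth, 1973, Section 6.4), analyzed through pairwise collisions as in Carter and Wegman (1979). Giving $m^2$ cells to a block of $m$ keys is the device of Fredman et al. (1984). Our contribution is to combine these ideas into (1), in which the stored integers are short and their length does not depend on $\Delta$.

**Network building blocks.** Koiran and Sontag (1997) and Park et al. (2021) first build a network from threshold and linear units and then approximate it by sigmoidal neurons. We follow this plan, adding a unit that multiplies a number by a bit. Like Park et al., we place narrow layers beside a wide one to save parameters. With divisor $1$, our long division is the digit-removal loop inside bit extraction (Bartlett et al., 2019). We never need to address, select or match the digits.

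## 3 Problem setup

Logarithms are in base $2$. We write $[n]=\{0,\dots,n-1\}$ and $a\bmod p=a-p\lfloor a/p\rfloor$ for real $a\ge 0$ and $p>0$. All constants hidden by $O(\cdot)$ are universal.

A *$\sigma$ network* alternates affine maps with coordinatewise applications of $\sigma$, beginning and ending with an affine map. Its *architecture* is the list of layer sizes $d_0=d_x,d_1,\dots,d_L,d_{L+1}=1$. It has $L$ hidden layers and $\sum_{\ell=0}^{L}(d_\ell+1)d_{\ell+1}$ parameters. Networks are thus fully connected, and zero weights are counted.

**Definition 2.** A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it has distinct finite limits at $-\infty$ and $+\infty$, and is continuously differentiable with nonzero derivative at some point $z$.

**Definition 3.** An architecture *memorizes* a finite set $\mathcal X\subset\mathbb R^{d_x}$ with labels $y:\mathcal X\to[C]$ if, for every $\varepsilon>0$, some $\sigma$ network $f$ with that architecture satisfies $|f(x)-y(x)|\le\varepsilon$ on $\mathcal X$.

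We use two textbook facts without proof (Hardy and Wright, 2008).

- *Chinese remainder theorem.* Given pairwise coprime positive integers $n_1,\dots,n_k$ and $y_i\in[n_i]$, some $a\in[n_1\cdots n_k]$ satisfies $a\bmod n_i=y_i$ for all $i$.
- *A weak form of Chebyshev's bound.* The $n$-th prime is $O(n^2)$.

## 4 Main results

### 4.1 Memorization via sub-linear parameters

The first statement is Theorem 1 of Park et al. (2021). We prove it in Section 5.

**Theorem 1.** *Let $C,N,d_x\in\mathbb N$, $\Delta\ge1$ and $w\in[2/3,1]$, and let $\sigma$ be sigmoidal. There is an architecture with*

$$O\Big(\log d_x+\log\Delta+\frac{N^{2-2w}}{1+(1.5w-1)\log N}\log C\Big)$$

*hidden layers and*

$$O\big(d_x+\log\Delta+N^w+N^{1-w/2}\log C\big)$$

*parameters that memorizes every $\Delta$-separated set of $N$ points in $\mathbb R^{d_x}$ with arbitrary labels in $[C]$.*

The extension is proved in Appendix B.

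**Theorem 2.** *For the same datasets and activation functions, there is a memorizing architecture with $O\big(d_x+\log\Delta+\sqrt{N\log(NC)}\big)$ parameters.*

Both theorems also hold for ReLU, with zero error (see Lemma 6).

### 4.2 Discussions on Theorems 1–2

**Comparison of proofs.** The table shows what replaces each stage of the earlier arguments.

| Stage | Park et al. (2021) | Vardi et al. (2022) | This paper |
|---|---|---|---|
| Projection | Keeps all pairs far apart, by an estimate on the sphere | The same approach | Any injective $u$; a random $v$ that may cause collisions |
| Range reduction | Two iterated schemes with inductively chosen shifts | None, so $\log\Delta$ is not additive | One remainder |
| Decoding | Bit extraction with selection by position | Two bit streams with a matching test | One remainder |

**Depth.** For $N,C\ge2$, the proof gives $O\big(\log d_x+\log\Delta+N^{1-w}(1+\log C/\log N)\big)$ hidden layers within the parameter budget of Theorem 1; see (4). This halves the exponent $2-2w$.

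The original argument also spends $O(\log N)$ layers on its second compression scheme, a term that the stated depth does not always absorb. For $\mathcal X=\{0,1\}^{d_x}$, $C=2$ and $N^{1-w}=\sqrt{\log N}$, the stated depth is $O(\log\log N)$. Our construction has no such term, so it covers this range too.

**Scope.** As in the original theorem, parameters are real numbers of unrestricted precision. We do not reprove the two companion results of Park et al., on width $3$ and on prescribed architectures.

## 5 Network construction for proof of Theorem 1

### 5.1 Proof outline

We sort the inputs along a line and cut them into short blocks, so that one common hash function is injective on each block. Each hash value gets its own modulus. Each block gets one integer, whose remainders are the labels in that block. This is (1). We evaluate it with idealized units and then replace those units by $\sigma$ neurons.

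### 5.2 Constructing target network

If $N=1$ or $C=1$, a constant function suffices and no hidden layer is needed. We therefore assume $N,C\ge2$.

Rescale $\mathcal X$ so that its smallest distance is $d_x$, and translate it so that every coordinate has minimum $0$. Both operations can be absorbed into the first affine map. Then

$$\mathcal X\subset[0,d_x\Delta)^{d_x},\qquad \|x-x'\|_\infty\ge1\quad\text{for distinct }x,x'\in\mathcal X.\tag{2}$$

Fix integers $1\le m\le N$ and $q\ge2$, to be chosen at the end.

**Hashing the inputs.** The hash function is allowed to have collisions. A collision inside a block is removed by cutting that block once more.

**Lemma 3.** *List the points of a set satisfying (2) in any order. There are $v\in[0,1]^{d_x}$ and a partition of the list into at most $4N/m$ blocks, each of at most $m$ consecutive points, such that*

$$h(x):=\lfloor m^2\,(v^\top x\bmod 1)\rfloor\in[m^2]$$

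*is injective on every block.*

**Writing labels as remainders.** A *staircase with $K$ jumps* is a function $t\mapsto c_0+\sum_{i=1}^K c_i\mathbf 1[t\ge t_i]$. We allow $c_i=0$, so $K$ can always be increased.

For $j\in[m^2]$, let $p_j$ be the least power of the $(j+1)$-th prime that is at least $C$. These numbers are pairwise coprime. By Chebyshev's bound, their maximum $P$ is $O(Cm^4)$, so $\log P=O(\log(mC))$. Let $Q$ be a staircase with $m^2$ jumps such that $Q(t)=p_{\lfloor m^2t\rfloor}$ on $[0,1)$.

**Lemma 4.** *For any labels $y:\mathcal X\to[C]$, there are $u\in\mathbb R^{d_x}$, $v\in[0,1]^{d_x}$ and a staircase $A$ with $\lfloor4N/m\rfloor$ jumps and values in $[P^m]$ such that (1) holds on $\mathcal X$.*

**Computing remainders.** A *switch network* is a layered network with an affine output and two kinds of hidden units. Below, $a$ and $b$ are affine functions of the preceding layer.

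- A *step unit* outputs $\mathbf 1[b\ge0]$.
- A *switch unit* outputs $sa$, where $s$ is either the output of a step unit in the preceding layer or the constant $1$. In the latter case we call it a *copy*.

**Lemma 5.** *For integers $q\ge2$ and $k\ge1$, there is a switch network with $2k$ hidden layers of $q+1$ units that maps $(a,p)$ to $a\bmod p$ for all real $p\ge1$ and $0\le a<q^k$.*

**Replacing units by $\sigma$ neurons.** Two neurons can imitate either kind of unit.

**Lemma 6.** *Let $f$ be a switch network, $\mathcal X$ a finite set of inputs, $\sigma$ sigmoidal and $\varepsilon>0$. Some $\sigma$ network $g$ with the same number of hidden layers, each twice as large, satisfies $|f-g|\le\varepsilon$ on $\mathcal X$. For $\sigma=\mathrm{ReLU}$, this holds with $\varepsilon=0$.*

**Counting layers and parameters.** Put

$$k_1=1+\lfloor\log(d_x^2\Delta)\rfloor,\qquad k_2=\lceil m\log P/\log q\rceil.$$

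Then $0\le v^\top x<2^{k_1}$ by (2), and $0\le A<q^{k_2}$. Hence the following switch network evaluates (1) on $\mathcal X$.

| Hidden layers | Units per layer | Task |
|---|---|---|
| $1$ | $2$ | Hold $u^\top x$ and $v^\top x$ |
| $2k_1$ | $4$ | Compute $t=v^\top x\bmod1$ by Lemma 5 in base $2$, and copy $u^\top x$ |
| $1$ | $\lfloor4N/m\rfloor+m^2$ | Evaluate one step unit for each jump of $A$ and $Q$ |
| $1$ | $2$ | Hold $A(u^\top x)$ and $Q(t)$ |
| $2k_2$ | $q+1$ | Compute $A(u^\top x)\bmod Q(t)$ by Lemma 5 in base $q$ |

These sizes do not depend on the dataset. By Lemma 6, doubling them gives one architecture that memorizes all the datasets in the theorem. The wide layer in the third row lies between two layers of constant size, so the architecture has

$$2k_1+2k_2+3\ \text{ hidden layers and }\ O\big(d_x+\log\Delta+N/m+m^2+q^2k_2\big)\ \text{ parameters}.\tag{3}$$

Choose $m=\lceil N^{1-w}\rceil$ and $q=\lceil N^{1/6}\rceil$. Then

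$$k_2=O\Big(1+\frac{m\log(mC)}{\log N}\Big).\tag{4}$$

*Parameters.* Since $w\ge2/3$, we have $N/m\le N^w$ and $m^2\le4N^{2-2w}\le4N^w$. Since $\log(mC)\le2\log N\log C$, (4) gives $k_2=O(m\log C)$. Therefore

$$q^2k_2=O(N^{4/3-w}\log C)=O(N^{1-w/2}\log C),$$

and (3) yields the stated number of parameters.

*Layers.* We have $k_1=O(1+\log d_x+\log\Delta)$. Also $\log(mC)\le m\log C$ and $1+(1.5w-1)\log N\le1.5\log N$, so (4) gives

$$k_2=O\Big(1+\frac{N^{2-2w}}{1+(1.5w-1)\log N}\log C\Big).$$

The additive constants are absorbed, because the depth expression in Theorem 1 is at least $2/3$ whenever a dataset exists. Its first term ensures this if $d_x\ge2$, and its last term does if $N=2$. In the remaining case, three points on a line force $\Delta>2$. Theorem 1 follows. ∎

## 6 Conclusion

The sub-linear memorization theorem of Park et al. (2021) follows from a collision count, the Chinese remainder theorem and long division. Separation affects only the length of the first division, which explains why $\log\Delta$ enters additively. The exponent $2/3$ reflects only the cost of listing $m^2$ moduli, and one more use of remainders lowers it to $1/2$, up to a logarithmic factor.

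## Appendix A. Proof of lemmas for Theorem 1

### A.1 Proof of Lemma 3

Draw $v$ uniformly from $[0,1]^{d_x}$ and fix distinct $x,x'\in\mathcal X$. If $h(x)=h(x')$, then $v^\top(x-x')$ lies within $1/m^2$ of an integer. In any interval of length $1$, such numbers have measure at most $2/m^2$.

By (2), some coordinate of $x-x'$ has absolute value $\lambda\ge1$. Given the other coordinates of $v$, the number $v^\top(x-x')$ is uniform on an interval of length $\lambda$. Hence

$$\mathbb P\big(h(x)=h(x')\big)\le\frac{\lceil\lambda\rceil}{\lambda}\cdot\frac2{m^2}\le\frac4{m^2}.$$

Independently of $v$, cut the list into $\lceil N/m\rceil\le2N/m$ blocks of at most $m$ points. At most $Nm/2$ pairs share a block, so the expected number of such pairs that collide is at most $2N/m$. Fix a $v$ with at most this many collisions, and make a further cut between the two points of each colliding pair. There are now at most $4N/m$ blocks, and none contains a collision. ∎

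### A.2 Proof of Lemma 4

Choose $u$ outside the finitely many hyperplanes $(x-x')^\perp$, so that the numbers $u^\top x$ are distinct. List $\mathcal X$ by increasing $u^\top x$, and take $v$ and the blocks from Lemma 3.

Within a block $S$, the moduli $p_{h(x)}$ are pairwise coprime, because $h$ is injective on $S$. Their product is at most $P^m$, and $y(x)<C\le p_{h(x)}$. The Chinese remainder theorem gives $a_S\in[P^m]$ with

$$a_S\bmod p_{h(x)}=y(x)\qquad\text{for all }x\in S.$$

Blocks are consecutive in the order of $u^\top x$. So a staircase $A$ with one jump between neighboring blocks satisfies $A(u^\top x)=a_S$ for all $x\in S$ and all $S$. Since $Q(v^\top x\bmod1)=p_{h(x)}$, this is (1). ∎

### A.3 Proof of Lemma 5

For $j=k-1,\dots,0$, perform the update

$$a\ \leftarrow\ a-q^j\sum_{i=1}^{q-1}p\cdot\mathbf 1[a\ge iq^jp].$$

Suppose that $0\le a<q^{j+1}p$ before update $j$, which is true for $j=k-1$. Exactly $\lfloor a/(q^jp)\rfloor$ of the indicators equal $1$, so $0\le a<q^jp$ afterwards. Each update subtracts an integer multiple of $p$, and the final value lies in $[0,p)$. It is therefore the required remainder.

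An update takes two layers. The first holds the $q-1$ indicators as step units, and the second holds their products with $p$ as switch units. Both layers also copy $a$ and $p$. The updated pair $(a,p)$ is an affine function of the second layer. ∎

### A.4 Proof of Lemma 6

Replacing $\sigma(t)$ by $(\sigma(z+t)-\sigma(z))/\sigma'(z)$ does not change what an architecture can compute. So assume that $\sigma(t)=t+o(t)$ as $t\to0$, and let $\alpha\ne\beta$ be the limits of $\sigma$ at $-\infty$ and $+\infty$. Raise the bias of each step unit slightly, so that its argument is nonzero on $\mathcal X$ and its outputs on $\mathcal X$ are unchanged.

We first treat a single unit. Given a tolerance $\tau>0$, we find $\delta>0$ and an affine combination of at most two $\sigma$ neurons with the following property. For each $x\in\mathcal X$, if the combination receives arguments within $\delta$ of the unit's true arguments, then its output is within $\tau$ of the unit's true output. Tildes mark the perturbed arguments.

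*Step unit.* Let $\delta=\frac12\min_{\mathcal X}|b|$, and use $(\sigma(M\tilde b)-\alpha)/(\beta-\alpha)$ with $M$ sufficiently large.

*Switch unit.* For $\eta\in(0,1)$, choose $M\ge1$ such that $|\sigma(t)-\alpha|\le\eta^2$ for all $t\le-M/2$. Let $\delta=\eta/M$, and use

$$G=\frac{\sigma\big(\eta\tilde a+M(\tilde s-1)\big)-\sigma\big(M(\tilde s-1)\big)}{\eta}.$$

Both arguments of $\sigma$ lie within $(2+\max_{\mathcal X}|a|)\,\eta$ of $M(s-1)$.

- If $s=1$, the expansion at $0$ gives $G=\tilde a+o(1)=a+o(1)$ as $\eta\to0$, uniformly over $x$ and the perturbations.
- If $s=0$ and $\eta$ is small, both arguments are at most $-M/2$, so $|G|\le2\eta$.

Thus $|G-sa|\le\tau$ for sufficiently small $\eta$.

Now choose the replacements from the last hidden layer to the first. The output is affine in the last hidden layer, so some tolerance on that layer guarantees error at most $\varepsilon$. Replace its units as above and take the smallest of their values of $\delta$. Their arguments are affine in the preceding layer, so some tolerance on that layer guarantees accuracy $\delta$. Continue in this way to the first hidden layer, whose arguments are exact. Merging consecutive affine maps, and adding an unused neuron for each step unit, gives $g$.

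For ReLU, the following identities hold on $\mathcal X$ once $M$ is large:

$$\mathbf 1[b\ge0]=\mathrm{ReLU}(Mb+1)-\mathrm{ReLU}(Mb),$$

$$sa=\mathrm{ReLU}\big(a+M(2s-1)\big)-\mathrm{ReLU}\big(M(2s-1)\big).$$

So the replacement is exact. ∎

## Appendix B. Proof of Theorem 2

As before, assume $N,C\ge2$ and (2). Put $\Lambda=\log(NC)$.

If $\Lambda>N$, choose $u$ as in Appendix A.2 and write $y(x)$ as a staircase in $u^\top x$ with $N-1$ jumps. One copy followed by $N-1$ step units computes it. By Lemma 6, this takes $O(d_x+N)=O(d_x+\sqrt{N\Lambda})$ parameters.

Otherwise, use the network of Section 5.2 with $m=\lceil\sqrt{N/\Lambda}\rceil$ and $q=2$. Then $k_2=O(m\Lambda)$, and both $N/m$ and $m\Lambda$ are $O(\sqrt{N\Lambda})$. Only the term $m^2$ in (3), which comes from $Q$, can exceed the budget. It suffices to compute $Q$ with $O(m\Lambda)$ parameters.

For $j\in[m]$, let $r_j$ be the least power of the $(j+1)$-th prime that exceeds $P$. Their maximum $R$ is $O(Pm^2)$, so $\log R=O(\Lambda)$. For each $i\in[m]$, the Chinese remainder theorem gives $b_i\in[R^m]$ with $b_i\bmod r_j=p_{mi+j}$ for all $j\in[m]$. For $t\in[0,1)$, we have $\lfloor m^2t\rfloor=m\lfloor mt\rfloor+\lfloor m(mt\bmod1)\rfloor$. Therefore

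$$Q(t)=b_{\lfloor mt\rfloor}\ \bmod\ r_{\lfloor m(mt\bmod1)\rfloor}.$$

We evaluate this expression in three stages.

1. Compute $mt\bmod1$ by Lemma 5 in base $2$, using $O(1+\log m)$ layers.
2. Compute the dividend and the divisor. They are staircases with $m$ jumps, in $t$ and in $mt\bmod 1$ respectively. This takes one layer of $O(m)$ units, followed by a layer of constant size.
3. Compute the remainder by Lemma 5 in base $2$, using $O(m\log R)=O(m\Lambda)$ layers.

Copies carry $t$ and $u^\top x$ through these stages. All layers but one have constant size, so after Lemma 6 the stages cost $O(m\Lambda)$ parameters. The whole architecture is independent of the dataset and has $O(d_x+\log\Delta+\sqrt{N\Lambda})$ parameters. ∎
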